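\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\begin{frontmatter}
\title{The price of adaptation under hard constraints: sharp small-noise rates for analytic continuous-time systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much constraint margin a controller needs because it does not know the model. The system is continuous-time and input-affine, with a known initial state, polytopic input and parameter sets, disturbances of size $\eps$, and state measurements with error $\eta$. The price of adaptation is the smallest margin such that one policy is safe for every model that could be controlled with this margin if it were known. We take the worst case over time-varying state and input constraints that leave all inputs available at the start. Suppose that the dynamics are real analytic in state and parameter, that the input acts at the initial state, and that the parameter affects the response. We prove that on finite horizons the price has the exact order $\eps^{1/\kappa}+\eta^{1/(\kappa+1)}$ as $\eps,\eta\to0$, where the rational number $\kappa\geq1$ is determined by finitely many Lie derivatives. The uncertainty may be large, unmatched, nonlinearly parametrized and not identifiable. Under accessibility, the result extends to the infinite horizon. We also treat an unknown drift term in a kernel space, with exact measurements. For Mat\'ern kernels the price does not vanish. For the squared-exponential kernel and accessible models, it vanishes, but more slowly than any power of $\eps$, and we find the order of its logarithm.
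\end{abstract}
\end{frontmatter}

\section{Introduction}
An adaptive controller that must respect hard constraints has to act before it has learned the model. It therefore needs more room than a controller that knows the model, and every design method demands some margin of its own. In this paper, we ask how much margin is needed by the \textit{best} causal policy. We answer this question, up to constant factors, for analytic continuous-time systems with small noise.

\subsubsection*{Robust adaptive MPC and large uncertainty}
Robust adaptive model predictive control (MPC) encloses the trajectories of all unfalsified models in a tube and shrinks the model set online~\cite{lorenzen,koehler21,buerger,dubied}. Sasfi, Zeilinger and K\"ohler~\cite{sasfi} construct such tubes for nonlinear continuous-time systems from control contraction metrics (CCMs)~\cite{manchester}. They start from a min--max problem over all causal policies, for which their scheme supplies a feasible solution. Since the first tube has to cover the whole prior set, this set must be small. Their quadrotor has a mass uncertainty of about $1\%$, and they point out that substantially more would cause feasibility problems. This leaves open how much of the restriction belongs to the method and how much to the min--max problem.

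Other approaches relax the restriction in different ways. Dual MPC anticipates future model updates~\cite{parsi}. Adaptive barrier functions give sufficient conditions for safety under unmatched uncertainty~\cite{lopez}. Consistent model chasing bounds the number of constraint violations~\cite{ho21}, and certainty-equivalent MPC bounds their cumulative size~\cite{koehler26}. These results describe particular designs and do not say which margin is necessary.

\subsubsection*{Limits of adaptive control}
Lower bounds are mostly available in discrete time~\cite{xie,chen}. Ho~\cite{ho26} recently computed the exact worst-case peak for a scalar linear system, and it grows linearly with the size of the parameter set. Closest to our lower bound is Saligrama~\cite{saligrama}, who bounds the regret of safe policies in a stochastic setting through the information available before an irreversible decision. We use the same principle in a deterministic form.

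In continuous time, an experiment can be made short enough to move the state very little. This idea underlies the test controls of Kryazhimskii and Serkov~\cite{kryazhimskii,serkov} and learning on the fly~\cite{ornik}. Without noise, analytic systems even admit a single input that distinguishes all distinguishable models~\cite{sussmann,wang}. With noise, a shorter experiment is also a less informative one. We are not aware of a result that resolves this trade-off sharply for a general class of constrained nonlinear systems.

\subsubsection*{Contribution}
We define the price of adaptation $P_T(\eps,\eta)$ on a horizon $T$ as the known-model margin that guarantees adaptive feasibility, in the worst case over time-varying constraints (Def.~\ref{def:price}). Here $\eps$ bounds the disturbance and $\eta$ the error of the state measurement. Consider any analytic input-affine system in which the input acts at the initial state and the parameter affects the response. Our main result (Thm.~\ref{thm:main}) states that, for small $\eps$ and $\eta$,
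\begin{equation}\label{eq:law}
P_T(\eps,\eta)\asymp\eps^{1/\kappa}+\eta^{1/(\kappa+1)}
\end{equation}
with a rational $\kappa\geq1$. This holds for all finite $T$, and for $T=\infty$ under accessibility. Both bounds hold for each individual system. The parameter set need not be small, and no robustly safe controller has to exist.

For linear parametrizations, a rank test bounds $\kappa$ and, under an interior condition, determines it (Cor.~\ref{cor:linear}). The optimal order is attained by one short open-loop experiment followed by a known-model controller. Given exact measurements, accessibility and a CCM for each model, the tube MPC of~\cite{sasfi} can take over after the experiment with a margin of the same order (Cor.~\ref{cor:mpc}). Finally, we address non-parametric uncertainty, which~\cite{sasfi} lists as an open issue, and show that two standard kernel classes obey no power law (Thm.~\ref{thm:kernel}).

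\subsubsection*{Outline}
The price is defined in Section~\ref{sec:prelim}. Section~\ref{sec:main} develops the upper and lower bounds and discusses their scope. Section~\ref{sec:example} evaluates the exponent in examples, and Section~\ref{sec:conclusion} concludes. The result on kernels is proved in the appendix.

\subsubsection*{Notation}
Norms are Euclidean, and $\B$ is the closed unit ball. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the model class, the sets $\X,\U$, the initial state and the horizon $T$. They never depend on the noise levels, the constraints, or the particular models being compared. We write $a\asymp b$ if $cb\leq a\leq Cb$. Relations that involve measurable signals hold almost everywhere.

\section{Preliminaries}\label{sec:prelim}
We define the quantity to be determined (Sec.~\ref{sec:setup}) and then explain the idea behind its analysis (Sec.~\ref{sec:idea}).

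\subsection{Problem setup}\label{sec:setup}
The plant and its measurement are
\begin{equation}\label{eq:sys}
\dot x=f(x,u,\theta)+d,\quad x(0)=x_0,\quad \tilde x=x+\nu.
\end{equation}
The initial state $x_0\in\R^n$ is known and the constant model $\theta\in\Theta_0$ is unknown. The signals $d,\nu$ are measurable, with $\|d(t)\|\leq\eps\leq1$ and $\|\nu(t)\|\leq\eta\leq1$ for all $t$. The input lies in a polytope $\U$ with vertices $u^1,\dots,u^N$, and $f$ is affine in $u$. A trajectory with $d=0$ is called \textit{nominal}.

All constraints will confine the state to a fixed compact convex set $\X$ with $x_0$ in its interior. Outside $\X$, we evaluate $f$ at the projection of $x$ onto $\X$, which affects only trajectories that have already failed. We assume that $\|f\|+1\leq F$ and that $f$ is $L$-Lipschitz in $(x,u)$, uniformly in $\theta$, with $L\geq1$.

A \textit{policy} is any causal rule $u(t)=\pi(\tilde x|_{[0,t]},t)\in\U$ whose closed loop has exactly one solution on each interval $[0,t]$, for all models and all bounded measurable $d,\nu$. A \textit{task} consists of a set $\Z\subseteq\R\times\X\times\U$ and a horizon $T'\in(0,\infty]$. A trajectory \textit{completes} the task if
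\begin{equation*}
(t,x(t),u(t))\in\Z,\quad t\in[0,T').
\end{equation*}
Tasks can describe obstacles, input restrictions and targets with deadlines.

Let $\Z_\rho$ be the set of points whose closed $\rho$-neighborhood in $\R\times\R^n\times\U$ lies in $\Z$. Note that $\U$ itself is not tightened. A model $\theta$ is \textit{$\rho$-feasible} if some policy, designed for this $\theta$ and using exact measurements, keeps $(t,x,u)$ in $\Z_\rho$ on $[0,T')$ for all disturbances with $\|d\|\leq\rho$. We consider tasks in which $\U$ is available at the start:
\begin{equation}\label{eq:start}
\{(0,x_0)\}\times\U\subseteq\Z_\rho .
\end{equation}

\begin{defn}\label{def:price}
The price of adaptation $P_T(\eps,\eta)$ is the infimum of all $\rho>0$ with the following property. For every task with $T'\leq T$ that satisfies~\eqref{eq:start}, there is one policy under which~\eqref{eq:sys} completes the task for every $\rho$-feasible $\theta\in\Theta_0$ and all $\|d\|\leq\eps$, $\|\nu\|\leq\eta$.
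\end{defn}

The property persists when $\rho$ is increased. Thus, whenever each model separately has a margin above a common $\rho>P_T$ and~\eqref{eq:start} holds, the min--max problem over causal policies is feasible. Below $P_T$, some task and some subset of the models violate this implication.

\begin{assum}\label{ass:main}
(i) $\Theta_0\subset\R^p$ is a polytope, and $f(\cdot,u^j,\cdot)$ is real analytic on a neighborhood of $\X\times\Theta_0$ for each $j$ (before the projection above is applied).
(ii) For each $\theta$, the map $f(x_0,\cdot,\theta)$ is not constant on $\U$.
(iii) Some nominal state and input trajectory that starts at $x_0$ and stays in $\X$ is not shared by all models.
\end{assum}

We call the system \textit{accessible} if, for each $\theta$, the Lie algebra generated by the fields $f(\cdot,u^j,\theta)$ spans $\R^n$ at $x_0$.

\subsection{General approach}\label{sec:idea}
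Since the speed is bounded, a margin $\rho$ pays for an experiment of duration about $\rho$. It also absorbs a remaining model error of size about $\rho$. The critical question is therefore whether two models that \textit{eventually} differ by $\rho$ can be told apart \textit{within time} $\rho$. We show that the weakest signal produced by such a pair has order $\rho^\kappa$, and that one fixed experiment extracts this signal from all pairs. If the signal exceeds the noise level $\eps+\eta/\rho$, the experiment succeeds. If not, we build a task that forces a decision between the two models before they can be distinguished.

\section{The price of adaptation}\label{sec:main}
We first define the exponent $\kappa$ (Sec.~\ref{sec:exponent}) and construct the experiment (Sec.~\ref{sec:probe}). Two results that do not need analyticity follow: the handover to a known-model policy (Sec.~\ref{sec:handover}) and the construction of hard tasks (Sec.~\ref{sec:fork}). We combine them for parametric uncertainty (Sec.~\ref{sec:theorem}) and for kernel classes (Sec.~\ref{sec:kernel}), and close with a discussion (Sec.~\ref{sec:discussion}).

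\subsection{Identification exponent}\label{sec:exponent}
For an ordered pair $(\theta,\theta')$, consider the mismatch
\begin{equation*}
\Delta(x,u):=f(x,u,\theta')-f(x,u,\theta).
\end{equation*}
Let $\mathcal L_j$ be the Lie derivative along $f(\cdot,u^j,\theta)$, applied to each component. For nonempty words $w$ over $\{1,\dots,N\}$, with length $|w|$, define
\begin{equation*}
\Delta_j:=\Delta(\cdot,u^j),\qquad \Delta_{jw}:=\mathcal L_j\Delta_w .
\end{equation*}
Given an integer $K$ and $\tau\in(0,1]$, set
\begin{equation}\label{eq:mu}
\mu_{\theta\theta'}(x,\tau):=\max_{1\leq|w|\leq K}\tau^{|w|-1}\|\Delta_w(x)\| .
\end{equation}
We drop the subscript when the pair is clear. Note that
\begin{equation}\label{eq:mu-scale}
\tau^{K-1}\mu(x,1)\leq\mu(x,\tau)\leq\mu(x,1).
\end{equation}
The next result shows that finitely many derivatives control the mismatch, uniformly over all pairs. Its proof uses the Bautin ideal argument from analytic geometry, cf.~\cite{francoise}.

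\begin{prop}\label{prop:noether}
Let Assumption~\ref{ass:main}(i) hold. For every sufficiently large $K$, the following statements hold for all $\theta,\theta'\in\Theta_0$. For each word $w$, there is a constant $C_w$ with
\begin{equation}\label{eq:noether}
\|\Delta_w(x)\|\leq C_w\,\mu(x,1),\quad x\in\X .
\end{equation}
Along any trajectory of model $\theta$ in $\X$,
\begin{equation}\label{eq:growth}
\Big|\frac{\dd}{\dd t}\mu(x(t),1)\Big|\leq C\mu(x(t),1)+C\|d(t)\| .
\end{equation}
If the system is accessible, then
\begin{equation}\label{eq:global}
\|\Delta(x,u)\|\leq C\mu(x_0,1),\quad (x,u)\in\X\times\U .
\end{equation}
\end{prop}
\begin{pf}
Fix a point of $\X\times\Theta_0^2$. In the ring of analytic germs in $(x,\theta,\theta')$ at this point, let $I_l$ be the ideal generated by the components of all $\Delta_w$ with $|w|\leq l$. The ring is Noetherian, so $I_{l+1}=I_l$ for some $l$. Hence, on a neighborhood of the point, the components with $|w|=l+1$ are combinations of those with $|w|\leq l$, with analytic coefficients. Applying the $\mathcal L_j$ repeatedly gives the same for all longer words on the same neighborhood. Cover $\X\times\Theta_0^2$ by finitely many relatively compact open subsets of such neighborhoods. Then~\eqref{eq:noether} holds once $K$ is at least the largest $l$ that occurs.

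Write $u(t)=\sum_j\lambda_j(t)u^j$ with measurable convex weights. Since $f$ is affine in $u$,
\begin{equation}\label{eq:chain}
\frac{\dd}{\dd t}\Delta_w(x)=\sum_j\lambda_j\Delta_{jw}(x)+\frac{\partial\Delta_w}{\partial x}d .
\end{equation}
Together with~\eqref{eq:noether}, this gives~\eqref{eq:growth}.

Under accessibility, each coordinate field $\partial/\partial x_l$ is, near $(x_0,\theta)$, a combination of Lie brackets with analytic coefficients. Each partial derivative $\partial_x^\alpha$ is therefore such a combination of products of the $\mathcal L_j$. By~\eqref{eq:noether} and compactness of $\Theta_0$,
\begin{equation*}
\|\partial_x^\alpha\Delta_j(x_0)\|\leq C_\alpha\,\mu(x_0,1).
\end{equation*}
Now repeat the first paragraph with the coordinate fields in place of the $\mathcal L_j$. For some $K'$, the vector $\psi$ of all $\partial_x^\alpha\Delta_j$ with $|\alpha|\leq K'$ satisfies $\|\partial\psi/\partial x\|\leq C\|\psi\|$ on $\X$. Gr\"onwall's inequality on the segment from $x_0$ to $x$ yields~\eqref{eq:global}. \hfill$\square$
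\end{pf}

We fix such a $K$. The number $\mu(x_0,1)$ measures how much two models differ over times of order one, and $\mu(x_0,\tau)$ will measure how much they differ up to time $\tau$. The weakest signal described in Section~\ref{sec:idea} is
\begin{equation}\label{eq:omega}
\omega(\rho):=\min_{\theta,\theta'\in\Theta_0}\{\mu_{\theta\theta'}(x_0,\rho):\ \mu_{\theta\theta'}(x_0,1)\geq\rho\}.
\end{equation}

\begin{prop}\label{prop:kappa}
Let Assumption~\ref{ass:main} hold. There is a rational $\kappa\in[1,K]$ such that $\omega(\rho)\asymp\rho^\kappa$ for small $\rho>0$.
\end{prop}
\begin{pf}
If $\mu(x_0,1)=0$ for all pairs, then by~\eqref{eq:growth} the mismatch vanishes on all nominal trajectories from $x_0$ in $\X$. This contradicts Assumption~\ref{ass:main}(iii). Since $\mu_{\theta\theta}=0$ and $\Theta_0^2$ is connected, each small $\rho$ equals $\mu(x_0,1)$ for some pair. Thus the minimum in~\eqref{eq:omega} exists, and~\eqref{eq:mu-scale} gives $\rho^K\leq\omega(\rho)\leq\rho$.

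The function $\omega$ is defined by a first-order formula in polynomials and in functions analytic near the polytope $\Theta_0^2$. It is therefore globally subanalytic. A positive function of one variable in this class is asymptotic at zero to $a\rho^\kappa$ with $a>0$ and $\kappa$ rational~\cite{vdd}. \hfill$\square$
\end{pf}

We call $\kappa$ the \textit{identification exponent}. It does not depend on $K$, as Theorem~\ref{thm:main} shows. Since~\eqref{eq:omega} compares responses and not parameter values, no identifiability is involved.

\subsection{Probing input}\label{sec:probe}
We next construct one input that is, up to a constant, the most informative input for all pairs and all short durations. It is a quantitative counterpart of the universal inputs in~\cite{sussmann,wang}. Fix $r_0>0$ with $x_0+2r_0\B\subseteq\X$. Let $z,z'$ be the nominal trajectories of $\theta,\theta'$ from a common state $\xi\in x_0+r_0\B$ under a common input, and let
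\begin{equation*}
Y(t):=\int_0^t\Delta(z(s),u(s))\,\dd s .
\end{equation*}

\begin{prop}\label{prop:probe}
Let Assumption~\ref{ass:main}(i) hold. There are a piecewise constant $\bar u:[0,1]\to\{u^1,\dots,u^N\}$, finitely many times $s_i\in[0,1]$, and $\tau_0\in(0,1]$ such that the following holds for all pairs, all such $\xi$, and $0<\tau\leq\tau_0$. For every input,
\begin{equation}\label{eq:any}
\|\Delta(z(t),u(t))\|\leq C\mu(\xi,\tau),\quad t\in[0,\tau].
\end{equation}
For the probe $u(t)=\bar u(t/\tau)$,
\begin{equation}\label{eq:probe}
\max_i\|Y(\tau s_i)\|\asymp\max_i\|(z'-z)(\tau s_i)\|\asymp\tau\mu(\xi,\tau).
\end{equation}
In particular, $\mu_{\theta'\theta}(\xi,1)\asymp\mu_{\theta\theta'}(\xi,1)$.
\end{prop}
\begin{pf}
\textbf{Part I:} Take $\tau_0\leq r_0/F$, so that $z,z'$ stay in $\X$. For $w=j_1\cdots j_l$, define the iterated integral
\begin{equation*}
S_w(t):=\int_{0<t_1<\dots<t_l<t}\lambda_{j_1}(t_1)\cdots\lambda_{j_l}(t_l)\,\dd t_1\cdots\dd t_l ,
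\end{equation*}
and put $S_\emptyset=1$. Iterating~\eqref{eq:chain} with $d=0$ gives the Chen--Fliess expansion~\cite{fliess}
\begin{equation*}
\Delta_j(z(t))=\sum_{|w|<K}\Delta_{wj}(\xi)S_w(t)+R_j(t).
\end{equation*}
The remainder consists of $K$-fold integrals of functions $\Delta_{wj}(z(\cdot))$ with $|w|=K$. By~\eqref{eq:mu-scale}--\eqref{eq:growth}, it satisfies
\begin{equation*}
\|R_j(t)\|\leq C\tau^K\mu(\xi,1)\leq C\tau\mu(\xi,\tau),\quad t\leq\tau .
\end{equation*}
As $|S_w(t)|\leq\tau^{|w|}$, we obtain~\eqref{eq:any}. Multiplying by $\lambda_j$, summing and integrating gives
\begin{equation}\label{eq:Y}
\Big\|Y(t)-\!\!\sum_{1\leq|w|\leq K}\!\!\Delta_w(\xi)S_w(t)\Big\|\leq C\tau^2\mu(\xi,\tau).
\end{equation}
\textbf{Part II:} Regard $S(t)=\sum_{|w|\leq K}S_w(t)w$ as an element of the algebra of noncommutative polynomials truncated at degree $K$. It is invertible because its constant term is one. Applying vertex $j$ for a further time $t$ multiplies $S$ on the right by $\exp(tj)$.

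The products $\exp(t_1j_1)\cdots\exp(t_lj_l)$ with $t_i\geq0$ span the algebra. Indeed, they are polynomial in $(t_1,\dots,t_l)$, and the coefficient of $t_1\cdots t_l$ is the word $j_1\cdots j_l$. They still span after left multiplication by an invertible element. Consequently, if the values of $S$ attained so far span a proper subspace, some extension of the input leaves this subspace. After finitely many extensions, the values span the algebra.

Rescaling time to $[0,1]$ multiplies each $S_w$ by a positive constant. We obtain $\bar u$ and times $s_i$ for which the vectors $(S_w(s_i))_{1\leq|w|\leq K}$ span their space. For the probe of duration $\tau$, the coefficient $S_w$ is multiplied by $\tau^{|w|}$. By equivalence of norms, the largest norm of the sum in~\eqref{eq:Y} over the times $\tau s_i$ is of order $\tau\mu(\xi,\tau)$. The same holds for $Y$ if $\tau_0$ is small.

\textbf{Part III:} The difference $e=z'-z$ satisfies $\|\dot e-\dot Y\|\leq L\|e\|$. By~\eqref{eq:any} and Gr\"onwall's inequality, $\|e\|\leq C\tau\mu(\xi,\tau)$ on $[0,\tau]$, and thus $\|e-Y\|\leq C\tau^2\mu(\xi,\tau)$. This proves~\eqref{eq:probe} for small $\tau_0$. The middle term of~\eqref{eq:probe} is symmetric in the pair, so the last claim follows with $\tau=\tau_0$ and~\eqref{eq:mu-scale}. \hfill$\square$
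\end{pf}

The shape $\bar u$ depends only on $\U$ and $K$. Applying it requires no knowledge of the control directions.

\subsection{Handover to a known-model policy}\label{sec:handover}
Suppose that an experiment ends at time $\tau$ and returns a $\rho$-feasible model $\hat\theta$. The policy $\hat\pi$ for this model expects to start from $x_0$ at time zero and to receive exact measurements. We therefore run it on a simulated state $y$, as in control with a guide~\cite{krasovskii}. With $h=1/(4L)$ and $y(0)=x_0$, let
\begin{equation}\label{eq:guide}
\begin{split}
\dot y(t)&=f(y(t),\hat u(t),\hat\theta)+\frac{\tilde x(\tau+ih)-y(ih)}{h},\\
\hat u(t)&=\hat\pi(y|_{[0,t]},t),\qquad u(\tau+t)=\hat u(t),
\end{split}
\end{equation}
for $t\in[ih,(i+1)h)$. The correction is constant on each interval, so this loop is well posed.

\begin{prop}\label{prop:handover}
There is $C=C(L,F)$ with the following property. Let~\eqref{eq:start} hold, let $\hat\theta$ be $\rho$-feasible, and let $\rho\geq C(\tau+\bar d+\eta)$. Apply any input on $[0,\tau)$ and~\eqref{eq:guide} afterwards. Suppose that $\|\dot x-f(x,u,\hat\theta)\|\leq\bar d$ from time $\tau$ until $T'$ or the first exit from $\X$, whichever comes first. Then the task is completed.
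\end{prop}
\begin{pf}
On $[0,\tau]$, we have $\|x-x_0\|\leq F\tau$, so~\eqref{eq:start} gives the constraints. Let $e(t)=x(\tau+t)-y(t)$, $e_i=e(ih)$ and $\beta=\eta+h\bar d$, and consider times up to the first exit. Let $\bar e_i$ be the maximum of $\|e\|$ on the $i$-th interval. Integrating~\eqref{eq:guide} gives
\begin{equation*}
\bar e_i\leq\|e_i\|+\beta+\tfrac14\bar e_i,\qquad \|e_{i+1}\|\leq\beta+\tfrac14\bar e_i .
\end{equation*}
Hence $\|e_{i+1}\|\leq\|e_i\|/3+4\beta/3$, and $\|e_i\|\leq F\tau+2\beta$ for all $i$. For large $C$, the correction in~\eqref{eq:guide} thus has norm at most $\rho$, and $\tau+\|e\|\leq\rho/2$. The first bound and $\rho$-feasibility give $(t,y,\hat u)\in\Z_\rho$. The second then gives $(\tau+t,x(\tau+t),u(\tau+t))\in\Z$. It also keeps $x$ at distance at least $\rho/2$ from the complement of $\X$, so no exit occurs before $T'$. \hfill$\square$
\end{pf}

\subsection{Tasks that force an early decision}\label{sec:fork}
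For the lower bound, we offer two narrow corridors, each of which can be followed to its end by only one of two models. Fix $b>0$, an integer $q$, and $t_1\in(0,\min\{1,T\}]$ with $x_0+Ft_1\B\subseteq\X$. For two models $\theta_1,\theta_2$, write $f_i=f(\cdot,\cdot,\theta_i)$. Let $(z_i,v_i)$ be a nominal trajectory of $\theta_i$ from $x_0$ on $[0,t_1]$, where $v_i$ is piecewise constant with at most $q$ switches. For intervals $I_i\subseteq[t_1/2,t_1]$, put
\begin{equation*}
Y_i:=\int_{I_i}(f_i-f_{3-i})(z_i,v_i)\,\dd t,\quad i=1,2 .
\end{equation*}

\begin{prop}\label{prop:fork}
Let $0<r\leq t_1/2$ and $0\leq\zeta\leq \mathrm e^{-L}b/2$. Suppose that
\begin{itemize}
\item[(a)] $\|z_1(t)-z_2(t)\|\geq bt$ on $[0,t_1]$;
\item[(b)] $\|Y_1\|\geq r$ and $\|Y_2\|\geq r$;
\item[(c)] $\|f_2-f_1\|\leq\zeta$ along every nominal trajectory of $\theta_1$ from $x_0$, up to time $r$;
\item[(d)] $\zeta\leq\eps$ or $\mathrm e^{L}\zeta r\leq\eta$.
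\end{itemize}
Then $P_T(\eps,\eta)\geq cr$, where $c$ depends only on $b,q,L,F,\U$.

Suppose in addition that there are unit vectors $\ell_i$ with $\ell_i^\top Y_i\geq r$ such that $v_i(t)$ maximizes $\ell_i^\top f_{3-i}(z_i(t),\cdot)$ over $\U$ for $t\in I_i$. Then the bound is attained by a task that constrains only $(t,x)$.
\end{prop}
\begin{pf}
\textbf{Part I:} Let $R=c_0r$ with $c_0<\min\{1,b/(5F)\}$ to be fixed below. Take $T'=t_1$, and let $\Z$ be the closed $R$-neighborhood in $\R\times\R^n\times\U$ of the union of $\{(0,x_0)\}\times\U$ and the graphs of $(z_1,v_1)$ and $(z_2,v_2)$. Put $\rho=R/(1+\mathrm e^L)$. Under the open-loop input $v_i$, a disturbance of size $\rho$ moves the state of model $\theta_i$ by at most $\mathrm e^L\rho$. Hence both models are $\rho$-feasible, and~\eqref{eq:start} holds. Suppose that one policy completes the task for both.

\textbf{Part II:} For $t\geq r$, a trajectory that completes the task lies within $FR$ of $z_1(t)$ or $z_2(t)$. These points are at least $br>5FR$ apart. By continuity, the trajectory follows the same branch $i$ throughout $[r,t_1]$. There, $\|u-v_i\|\leq R$ except within time $R$ of a switch, so $\int_{I_i}\|u-v_i\|\dd t\leq CR$.

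Assume that the plant is $\theta_{3-i}$ and that $d=0$ after time $r$. Then
\begin{equation}\label{eq:gate}
Y_i=\int_{I_i}\big(\dot z_i-\dot x+f_{3-i}(x,u)-f_{3-i}(z_i,v_i)\big)\dd t ,
\end{equation}
which has norm at most $CR$. For small $c_0$, this contradicts~(b). Thus, whenever $d=0$ after time $r$, model $\theta_i$ must follow branch $i$.

\textbf{Part III:} Let $(x_1,u)$ be the closed-loop trajectory for $\theta_1$ with $d=\nu=0$. We reproduce its measurements on $[0,r]$ with a trajectory $x_2$ of $\theta_2$. If $\zeta\leq\eps$, use $d=(f_1-f_2)(x_1,u)$ and $\nu=0$, so that $x_2=x_1$. Otherwise, let $x_2$ be the nominal response of $\theta_2$ to $u$ and use $\nu=x_1-x_2$. This is admissible because $\|x_1-x_2\|\leq\mathrm e^L\zeta r\leq\eta$. After time $r$, set $d=0$ and keep $\nu$ constant.

By causality and uniqueness, $x_2$ is the closed-loop trajectory for $\theta_2$ on $[0,r]$. In both cases, $\|x_1(r)-x_2(r)\|\leq br/2$. However, Part~II places the two states on different branches, at distance at least $br-2FR>br/2$. This contradiction gives $P_T\geq\rho$.

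For the last claim, replace $\Z$ by the product of its projection on $(t,x)$ with $\U$. The input constraint was used only to bound~\eqref{eq:gate}. The maximizing property now gives $\ell_i^\top(f_{3-i}(x,u)-f_{3-i}(z_i,v_i))\leq LFR$ for all $u\in\U$. Hence $\ell_i^\top Y_i\leq CR$, and we reach the same contradiction. \hfill$\square$
\end{pf}

\subsection{Adaptive policy and main result}\label{sec:theorem}
Algorithm~\ref{alg:main} summarizes the policy. It contains a constant $A\geq1$ that is fixed in the proof below. Here and in the appendix, a policy applies a constant input if the data contradict its assumptions.

\begin{algorithm}[H]
\caption{Probe and hand over}\label{alg:main}
\begin{algorithmic}[1]
\State Set $\tau=A(\eps^{1/\kappa}+\eta^{1/(\kappa+1)})$. Apply $u(t)=\bar u(t/\tau)$ on $[0,\tau)$ and record the samples $\tilde x(\tau s_i)$.
\State Choose a $\rho$-feasible $\hat\theta$ whose nominal response matches all samples within $\eta+\mathrm e^L\eps\tau$.
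\State Apply the feedback~\eqref{eq:guide}.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass:main} hold, let $\kappa$ be the identification exponent, and let $0<T<\infty$. For all sufficiently small $\eps,\eta\geq0$,
\begin{equation*}
P_T(\eps,\eta)\asymp\eps^{1/\kappa}+\eta^{1/(\kappa+1)} .
\end{equation*}
The same holds for $T=\infty$ if~\eqref{eq:global} is satisfied, in particular for accessible systems. If the input matrix $B(x)=\partial f/\partial u$ is independent of $\theta$ and $B(x_0)$ has full column rank, the lower bound holds already for tasks that constrain only $(t,x)$.
\end{thm}
\begin{pf}
Since $P_T$ is nondecreasing in $\eps$ and $\eta$, we may assume $(\eps,\eta)\neq0$.

\textbf{Part I (upper bound):} Apply Algorithm~\ref{alg:main} to a $\rho$-feasible plant $\theta$. During the probe, the state stays within $\mathrm e^L\eps\tau$ of the nominal response. Hence $\theta$ passes the test in Step~2, and some $\hat\theta$ is chosen. The nominal samples of $\theta$ and $\hat\theta$ differ by at most $2(\eta+\mathrm e^L\eps\tau)$. For the pair $(\theta,\hat\theta)$, Relation~\eqref{eq:probe} gives
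\begin{equation*}
\mu(x_0,\tau)\leq C(\eps+\eta/\tau)\leq CA^{-1}\tau^\kappa .
\end{equation*}
For large $A$, this is less than $\omega(\tau)$ by Proposition~\ref{prop:kappa}. The definition of $\omega$ then implies
\begin{equation}\label{eq:identified}
\mu(x_0,1)<\tau .
\end{equation}
Note also that $\eps,\eta\leq\tau$. If $T<\infty$, integrating~\eqref{eq:growth} along the actual trajectory gives $\|\Delta(x,u)\|\leq\mu(x,1)\leq C\tau$ until time $T$ or the first exit from $\X$. If~\eqref{eq:global} holds, the bound $\|\Delta\|\leq C\tau$ is valid on all of $\X\times\U$. In both cases, Proposition~\ref{prop:handover} applies with $\bar d=C\tau$ and yields $P_T\leq C\tau$.

\textbf{Part II (lower bound):} For small $\sigma>0$, let $(\theta_1,\theta_2)$ attain $\omega(\sigma)$, and put $m=\mu_{\theta_1\theta_2}(x_0,1)\geq\sigma$. By Assumption~\ref{ass:main}(ii) and compactness, all sets $f(x_0,\U,\theta)$ have diameter at least some $b_0>0$. We can therefore choose vertices $v_1,v_2$ with
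\begin{equation*}
\|f_1(x_0,v_1)-f_2(x_0,v_2)\|\geq b_0/2 .
\end{equation*}
Apply them up to a small time $t_0$ that is independent of the pair. Then $\|z_1-z_2\|\geq b_0t/2-LFt^2\geq b_0t/4$ on $[0,t_0]$. Set
\begin{equation*}
\tau_1=\min\{\tau_0,\,b_0t_0/(32F)\},\qquad t_1=t_0+2\tau_1\leq2t_0 .
\end{equation*}
We take $t_0$ so small that $t_1$ meets the requirements of Section~\ref{sec:fork} and $Ft_1\leq r_0$. Whatever inputs follow $t_0$, the distance stays above $b_0t_0/8$. Thus Condition~(a) of Proposition~\ref{prop:fork} holds with $b=b_0/16$.

By~\eqref{eq:growth} with $d=0$ and the symmetry in Proposition~\ref{prop:probe},
\begin{equation}\label{eq:persist}
\mu_{\theta_i\theta_{3-i}}(z_i(t),1)\asymp m,\quad t\in[0,t_1].
\end{equation}
From time $t_0$, apply the probe of duration $\tau_1$ on both branches, followed by a constant input. Relation~\eqref{eq:probe} with $\xi=z_i(t_0)$ provides intervals $I_i$ with $\|Y_i\|\geq c\tau_1^Km$. Hence (b) holds with $r=c_1\sigma$ for a constant $c_1\in(0,1]$. By~\eqref{eq:any}, Condition~(c) holds with $\zeta=C\omega(\sigma)\leq C\sigma^\kappa$. Finally, (d) holds for
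\begin{equation*}
\sigma=c_2\max\{\eps^{1/\kappa},\eta^{1/(\kappa+1)}\}
\end{equation*}
with a small constant $c_2$. The smallness conditions on $r$ and $\zeta$ hold for small $\eps,\eta$, and Proposition~\ref{prop:fork} gives $P_T\geq c\sigma$.

\textbf{Part III (state constraints):} Now $\Delta$ does not depend on $u$, and the points $B(x_0)u^j$ are distinct. Choose a finite $\frac12$-net of unit vectors $\ell$ for each of which $\ell^\top B(x_0)u$ has a unique maximizing vertex. For small $t_0$, the same vertex maximizes $\ell^\top B(x)u$ on $x_0+Ft_1\B$.

During the probe on branch $i$, there is a time at which $\|\Delta(z_i)\|\geq cm$. At this time, choose $\ell_i$ from the net within $\frac12$ of the direction of $f_i-f_{3-i}$, and switch permanently to its maximizing vertex. By~\eqref{eq:noether}, \eqref{eq:chain} and~\eqref{eq:persist}, $\Delta(z_i)$ changes at rate at most $Cm$. Hence $\ell_i^\top(f_i-f_{3-i})\geq cm$ on a subsequent interval $I_i$ whose length is independent of the pair. The last claim of Proposition~\ref{prop:fork} applies, after reducing $c_1$. \hfill$\square$
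\end{pf}

For the linear parametrization used in~\cite{sasfi}, the exponent comes from a rank test. Let $f=f_0(x,u)+G(x,u)\theta$, and define $G_j=G(\cdot,u^j)$ and $G_{jw}=\mathcal L_jG_w$. Let $k(\theta)$ be the least $k\geq0$ such that the matrices $G_w(x_0)$ with $|w|\leq k+1$, stacked vertically, have rank $p$.

\begin{cor}\label{cor:linear}
Let Assumption~\ref{ass:main} hold for a linearly parametrized system, and let $k(\theta)$ be finite on $\Theta_0$. Then $k=\max_\theta k(\theta)$ is finite, Inequality~\eqref{eq:global} holds, and $\kappa\leq k+1$. If $k=0$, or if the maximum is attained at an interior point of $\Theta_0$, then for all $T\in(0,\infty]$ and small $\eps,\eta$,
\begin{equation*}
P_T(\eps,\eta)\asymp\eps^{1/(k+1)}+\eta^{1/(k+2)} .
\end{equation*}
\end{cor}
\begin{pf}
Full rank is an open condition, so $k$ is finite by compactness. Take $K\geq k+1$. As $\Delta_w=G_w(\theta'-\theta)$, we have $\mu(x_0,1)\asymp\|\theta'-\theta\|$ and $\mu(x_0,\rho)\geq c\rho^k\|\theta'-\theta\|$. This gives~\eqref{eq:global} and $\kappa\leq k+1$, which settles the case $k=0$. If $k(\theta)=k\geq1$ at an interior point, there is a unit vector $a$ with $G_w(x_0)a=0$ for all $|w|\leq k$. The pair $(\theta,\theta+C\rho a)$ shows that $\omega(\rho)\leq C\rho^{k+1}$. \hfill$\square$
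\end{pf}

Step~3 of Algorithm~\ref{alg:main} can be replaced by tube MPC. Consider time-invariant smooth constraints $h_j(x,u)\leq0$ that define a subset of $\X\times\U$ and hold for all $u\in\U$ when $x$ is near $x_0$. A \textit{$\rho$-plan} for $\theta$ is a nominal trajectory from $x_0$, with the horizon and input grid of the MPC, that ends at the desired steady state of $\theta$. It must satisfy $h_j\leq-\rho$ throughout, including at that steady state.

\begin{cor}\label{cor:mpc}
Let Assumption~\ref{ass:main} and~\eqref{eq:global} hold, let $\eta=0$, and let $d$ be piecewise continuous. Suppose that each nominal model has a CCM $M(x)$ on the constraint set in the sense of~\cite[Sec.~3.1]{sasfi}. Let the rate $\lambda>0$ and the bounds on $M$, $M^{-1}$, $\partial M/\partial x$ and the differential gain be uniform in $\theta$. Let $\eps>0$ be small, let $\rho\geq C\eps^{1/\kappa}$, and suppose that the plant has a $\rho$-plan.

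After the probe, choose $\hat\theta$ as in Step~2 among the models with a $\rho$-plan. Then the homothetic tube MPC of~\cite{sasfi} for $\hat\theta$, with a terminal equality constraint and a disturbance box of radius $C\tau$, is recursively feasible. The constraints hold for all $t\geq0$.
\end{cor}
\begin{pf}
The probe is safe for small $\eps$, and~\eqref{eq:identified} holds as before. By~\eqref{eq:global}, the plant is the model $\hat\theta$ with an additive disturbance in a box $\mathbb D$ of radius $C\tau$. This disturbance enters the CCM inequality only through $\dot M$, so the inequality persists with rate $\lambda/2$. The tube scaling of~\cite[Sec.~3.2]{sasfi} then obeys
\begin{equation*}
\dot\delta=-(\lambda/2-L_{\mathbb D})\delta+\max_{d\in\mathbb D}\sqrt{d^\top M(z)d},\quad L_{\mathbb D}\leq C\tau .
\end{equation*}
Hence some $\bar\delta\leq C\tau$ makes $[0,\bar\delta]$ invariant and bounds the Riemannian distance from $x(\tau)$ to $x_0$. The constraints are tightened by a bounded multiple of $\delta$. Thus the $\rho$-plan of $\hat\theta$ satisfies the initial, tightened and terminal constraints of the MPC at time $\tau$. The theorem in~\cite[Sec.~3.5]{sasfi} states that initial feasibility implies recursive feasibility and constraint satisfaction. \hfill$\square$
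\end{pf}

\subsection{Non-parametric uncertainty}\label{sec:kernel}
MPC with Gaussian process models commonly assumes a norm bound in a reproducing kernel Hilbert space $\mathcal H$, cf.~\cite{dubied}. Accordingly, let
\begin{equation}\label{eq:kernel}
f(x,u,g)=f_0(x,u)+Eg(x),\qquad\|g\|_{\mathcal H}\leq1,
\end{equation}
where $E\in\R^n\setminus\{0\}$ and the scalar function $g$ takes the role of $\theta$.

\begin{thm}\label{thm:kernel}
Consider~\eqref{eq:kernel} with $f_0$ analytic near $\X$ and $f_0(x_0,\cdot)$ not constant on $\U$. Let $T\in(0,\infty]$.
\begin{itemize}
\item[(a)] For a Mat\'ern kernel with smoothness greater than one, $P_T(0,0)>0$.
\item[(b)] For the kernel $\exp(-\|x-x'\|^2/2)$, suppose that the system is accessible for every $g$. Then, for small $\eps>0$,
\begin{equation*}
\log\frac1{P_T(\eps,0)}\asymp\sqrt{\log\frac1\eps\,\log\log\frac1\eps}\,.
\end{equation*}
\end{itemize}
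\end{thm}

The proof is given in Appendix~\ref{app:kernel}. A Mat\'ern model can hide its differences entirely until the decision has been made. A squared-exponential model is determined by its values near $x_0$, but extrapolating these values is so ill-conditioned that no policy achieves a power law.

\subsection{Discussion}\label{sec:discussion}
We comment on the meaning and the limits of these results.

\textit{Size of the parameter set}:
For analytic parametric systems with small noise, large uncertainty does not by itself make the min--max problem infeasible. In Corollary~\ref{cor:linear}, enlarging $\Theta_0$ changes only the constants, as long as $k(\theta)$ keeps the same value. What sets the order of the margin is the number of integrations before the parameter becomes visible.

\textit{Dual control}:
The lower bound covers every causal policy, including the exact solution of the min--max problem. In the worst case over tasks, optimized dual control therefore gains at most a constant factor over a fixed probe. On a particular task, it may gain much more.

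\textit{Sampling}:
The probe uses a fixed number of samples within a time that shrinks with the noise. Afterwards, the fixed period $1/(4L)$ suffices. This fast initial sampling is unavailable in the discrete-time problem of~\cite{ho26}, where probing is suboptimal.

\textit{Scope}:
The results are asymptotic. The constants come from compactness arguments and may be large, and we do not address the cost of computing $\hat\theta$ or the known-model policies. The disturbance may act in all state directions, and the full state is measured. The hard tasks are nonconvex, vary in time and depend on the noise level. For narrower classes of tasks, the upper bound remains valid, but we do not claim that it is sharp.

\section{Examples}\label{sec:example}
The first example shows that the rate also arises from a single static obstacle. The others evaluate~\eqref{eq:law}.

\subsubsection*{A wall with two windows}
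Let $\dot x_1=1$, $\dot x_2=u$ and $\dot x_3=\theta x_1^k+d$, with $k\geq1$, $x(0)=0$, $|u|,|\theta|\leq1$ and $|d|\leq\eps$. A wall at $x_1=1$ has the openings
\begin{equation*}
\{x_2\geq1-s,\ x_3\geq-s\},\qquad\{x_2\leq s-1,\ x_3\leq s\}.
\end{equation*}
If $\theta$ is known, the clearance $s=\eps$ suffices, with $u=1$ for $\theta\geq0$ and $u=-1$ otherwise.

Now let $s$ be small and $\theta=\pm2(k+1)s$. If $(k+1)(2s)^{k+1}\leq\eps$, the disturbance can hold $x_3$ at zero until time $2s$ for both signs. By symmetry, suppose that $x_2(2s)\geq0$, which puts the second window out of reach. With the negative sign and $d=0$ afterwards, $x_3(1)=-2s(1-(2s)^{k+1})<-s$, so the first window is missed as well. Every policy therefore needs $s\geq c\eps^{1/(k+1)}$. A design that treats $\theta$ as an arbitrary signal needs $s\geq c$ even for $\eps=0$, as one sees by letting $\theta$ jump from $0$ to $-1$ at time $2s$.

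\subsubsection*{Planar quadrotor}
Take the quadrotor of~\cite{sasfi} with the noise model~\eqref{eq:sys}, $\U=[-1,3.5]^2$ and unknown inverse mass $\theta_1$ in any compact interval of positive numbers with nonempty interior. The regressor $u_1+u_2$ gives $k=0$, so the price has order $\eps+\eta^{1/2}$.

Now add an unknown lateral drag coefficient $\theta_2$ in a second such interval:
\begin{align*}
\dot v_1&=v_2\dot\phi-g\sin\phi-\theta_2v_1,\\
\dot v_2&=-v_1\dot\phi-g\cos\phi+\theta_1(u_1+u_2),\\
\ddot\phi&=(l/J)(u_1-u_2).
\end{align*}
Here $v_1,v_2$ are the body velocities, $\phi$ is the attitude, and $g,l,J$ are gravity, arm length and inertia. If $v_1(0)\neq0$, we still have $k=0$. From level rest, however, $v_1$ and its Lie derivatives of orders one and two vanish. For $u^1=(-1,-1)$ and $u^2=(3.5,-1)$,
\begin{equation*}
\mathcal L_2\mathcal L_1\mathcal L_1v_1=-9(g+\theta_1)l/J\neq0
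\end{equation*}
at this state. Hence $k=3$, and the price rises to the order $\eps^{1/4}+\eta^{1/5}$.

\subsubsection*{Linear systems}
Let $\dot x=Ax+Bu+d$ with $x_0=0$, and let $\U$ have nonempty interior. Let $\Theta_0$ be a full-dimensional polytope of pairs $(A,B)$, all with controllability index $k$. A direction $(\tilde A,\tilde B)$ lies in the kernel of all $G_w(0)$ with $|w|\leq i+1$ exactly if $\tilde B=0$ and $\tilde A[B,\dots,A^{i-1}B]=0$. Hence $\kappa=k+1$. For a single input, the price has order $\eps^{1/(n+1)}+\eta^{1/(n+2)}$.

\subsubsection*{Every rational exponent occurs}
For integers $a\geq b\geq1$, let $f=(u,\ \theta^a+\theta^bx_1^a)$ with $x_0=0$, $|u|\leq1$ and $\theta\in[0,1]$. With $\sigma=|\theta^b-\theta'^b|$ and $K>a$,
\begin{equation*}
\mu(0,\rho)=\max\{|\theta^a-\theta'^a|,\ a!\,\rho^a\sigma\}.
\end{equation*}
We have $\sigma^{a/b}\leq|\theta^a-\theta'^a|\leq a\sigma/b$, with equality on the left for $\theta'=0$. It follows that $\kappa=a/b$.

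\section{Conclusion}\label{sec:conclusion}
For input-affine analytic systems satisfying Assumption~\ref{ass:main}, one rational number determines the order of the worst-case margin that adaptation requires at small noise levels. A short probe attains this order, and no causal policy improves on it. The kernel classes considered here are fundamentally more expensive. Partial state measurements, and sharp rates for time-invariant convex constraints, remain open.

\appendix
\section{Appendix}\label{app:kernel}
We prove Theorem~\ref{thm:kernel} with the help of two standard facts. A Mat\'ern space is a Sobolev space~\cite{wendland}. It contains all smooth compactly supported functions, and for smoothness greater than one its unit ball is uniformly bounded and Lipschitz. For the squared-exponential kernel and any center $y$, the functions
\begin{equation*}
\varphi_\alpha(x)=\mathrm e^{-\|x-y\|^2/2}(x-y)^\alpha/\sqrt{\alpha!}
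\end{equation*}
form an orthonormal basis of $\mathcal H$~\cite{steinwart}, in any orthonormal coordinates. The unit ball of this space is compact in $C^l(\X)$ for every $l$. Since $\sum_{|\alpha|=j}x^{2\alpha}/\alpha!=\|x\|^{2j}/j!$, the Cauchy--Schwarz inequality gives, for $g=\sum_\alpha a_\alpha\varphi_\alpha$,
\begin{equation}\label{eq:tail}
\Big|g(x)-\sum_{|\alpha|<J}a_\alpha\varphi_\alpha(x)\Big|\leq\|g\|_{\mathcal H}\frac{\|x-y\|^J}{\sqrt{J!}} .
\end{equation}
We write $\Lambda=\log(1/\eps)$ and $D=\max\{1,\operatorname{diam}\X\}$.

\begin{pf}
\textbf{Part I (lower bounds):} Choose constant inputs $v_1,v_2\in\U$ for which $f_0(x_0,v_1)$ and $f_0(x_0,v_2)$ are distinct and nonzero. Choose a unit vector $\ell$ that is orthogonal to neither. We compare the model $0$ with a model $g\geq0$ that vanishes at $x_0$. Uniformly in $g$, we have $z_i(t)=x_0+tf_0(x_0,v_i)+O(t^2)$. For small $t_1$, Condition~(a) of Proposition~\ref{prop:fork} therefore holds, and $|\ell^\top(z_i-x_0)|\geq b'>0$ on $I_i=[t_1/2,t_1]$.

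For a Mat\'ern kernel, let $g$ be a scaled bump function that vanishes near $x_0$ and is positive on $\{x\in\X:\|x-x_0\|\geq b'\}$. Conditions (b)--(d) hold with $\zeta=0$ and a small constant $r$. This proves Statement~(a).

For the squared-exponential kernel and even $J$, take
\begin{equation*}
g(x)=\mathrm e^{-\|x-x_0\|^2/2}\big(\ell^\top(x-x_0)\big)^J/\sqrt{J!},
\end{equation*}
which has norm one. For large $J$, we get $\|Y_i\|\geq c(b')^J/\sqrt{J!}\geq J^{-J}=:r$. Condition~(c) holds with $\zeta=\|E\|(Fr)^J\leq J^{-J^2/2}$. Let $J$ be the least even integer above $3\sqrt{\Lambda/\log\Lambda}$. Then $\zeta\leq\eps$ for small $\eps$, and $P_T\geq cr\geq\exp(-C\sqrt{\Lambda\log\Lambda})$.

\textbf{Part II (reachable balls):} We claim that there is $\gamma$ such that, for small $s$, all $g$ and all $\xi$ near $x_0$, the nominal states reachable from $\xi$ within time $s$ contain a ball of radius $s^\gamma$.

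Let $\Phi(t_1,\dots,t_n)$ be the state reached by applying vertices $j_1,\dots,j_n$ for the times $t_1,\dots,t_n$. By Krener's construction~\cite{krener}, accessibility provides, for each $g$ and $\xi=x_0$, vertices for which $\det\mathrm D\Phi$ is nonzero at points arbitrarily close to the origin. By analyticity, some derivative of $\det\mathrm D\Phi$ is nonzero at the origin. This derivative depends continuously on $(\xi,g)$. By compactness, there is an integer $a$ such that for all $g$ and all $\xi$ near $x_0$, some choice of vertices has such a derivative of order at most $a$ and magnitude at least $c$.

Taylor's theorem and equivalence of norms on polynomials give a point of $[s/(3n),2s/(3n)]^n$ with $|\det\mathrm D\Phi|\geq cs^a$. The first two derivatives of $\Phi$ are uniformly bounded. By the quantitative inverse function theorem, the ball of radius $cs^{a+1}$ around this point is mapped onto a set containing a ball of radius $cs^{2a+1}$. The claim follows with $\gamma=2a+2$.

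\textbf{Part III (extrapolation):} Let $\|g\|_{\mathcal H}\leq2$ and $|g|\leq\eps^{1/3}$ on a ball $y+\varrho\B\subseteq\X$ with $\varrho\leq1$. By~\eqref{eq:tail}, the polynomial $\sum_{|\alpha|<J}a_\alpha(x-y)^\alpha/\sqrt{\alpha!}$ is bounded on this ball by $2(\eps^{1/3}+2\varrho^J/\sqrt{J!})$. Chebyshev's growth bound on lines through $y$ extends this estimate to $\X$ with a factor $(2D/\varrho)^J$. Using~\eqref{eq:tail} again,
\begin{equation*}
\max_{\X}|g|\leq2(2D/\varrho)^J\eps^{1/3}+6(2D)^J/\sqrt{J!}.
\end{equation*}
Choose $J=\lceil\sqrt{\Lambda/(\gamma\log\Lambda)}\rceil$, $s=J^{-J/4}$ and $\varrho=s^\gamma$. Then $\log(1/s)\asymp\sqrt{\Lambda\log\Lambda}$ and $(2D/\varrho)^J=\eps^{-1/8+o(1)}$. Hence the right-hand side is at most $s$ for small $\eps$.

\textbf{Part IV (experiment):} Call a model consistent if it explains the trajectory so far with $\|d\|\leq\eps$. A consistent model differs from the true model $g^\star$ by at most $2\eps/\|E\|$ at every state visited so far. As long as two consistent models $g,g'$ differ by more than $s$ somewhere on $\X$, perform the following round. By Parts II and~III, an input of duration at most $s$ steers the nominal model $g$ from the current state to a point $y$ with $|g(y)-g'(y)|>\eps^{1/3}$. Apply this input.

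At some state visited in this round, $g$ or $g'$ differs from $g^\star$ by more than $\eps^{1/2}$. Otherwise, Gr\"onwall's inequality would put the final state within $C\eps^{1/2}$ of $y$, and Lipschitz continuity would give $|g(y)-g'(y)|\leq C\eps^{1/2}$. Round $i$ therefore yields a state $x_i$ and a function $g_i$ with $\|g_i\|_{\mathcal H}\leq2$ and
\begin{equation*}
|g_i(x_i)|>\eps^{1/2},\qquad|g_i(x_l)|\leq C\eps,\quad l<i .
\end{equation*}

We count the rounds by the determinant argument used for the eluder dimension~\cite{russo}. Let $\varphi$ be the vector of the $\varphi_\alpha$ with center $x_0$ and $|\alpha|<\lceil\Lambda\rceil$. It has at most $(\Lambda+1)^n$ entries and norm at most one. For small $\eps$, the truncation error~\eqref{eq:tail} of $g_i$ on $\X$ is at most $\eps$. Let $a_i$ be the truncated coefficient vector of $g_i$, and set $V_i=\eps^2I+\sum_{l<i}\varphi(x_l)\varphi(x_l)^\top$. Then
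\begin{equation*}
a_i^\top V_ia_i\leq Ci\eps^2,\qquad|a_i^\top\varphi(x_i)|\geq\eps^{1/2}/2 .
\end{equation*}
For $i\leq c/\eps$, the Cauchy--Schwarz inequality gives $\varphi(x_i)^\top V_i^{-1}\varphi(x_i)\geq1$, and thus $\det V_{i+1}\geq2\det V_i$. It follows that $2^i\leq(1+i/\eps^2)^{(\Lambda+1)^n}$, which fails for $i=\lceil C\Lambda^{n+1}\rceil$.

The experiment therefore ends by a time $\tau\leq C\Lambda^{n+1}s$. This bound tends to zero, so all these rounds start near $x_0$, as Part~II requires. At the end, choose a consistent $\rho$-feasible model, which exists whenever $g^\star$ is $\rho$-feasible. It is within $s$ of $g^\star$ on $\X$. Proposition~\ref{prop:handover} with $\bar d=\eps+\|E\|s$ gives
\begin{equation*}
P_T(\eps,0)\leq C\Lambda^{n+1}s\leq\exp\big(-c\sqrt{\Lambda\log\Lambda}\big).
\end{equation*}
Together with Part~I, this proves Statement~(b). \hfill$\square$
\end{pf}

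\end{document}
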